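# Exact localization of causal variants that were never genotyped

Claude

*Autonomous unpublished manuscript*

## Abstract

Genotyping arrays miss most causal variants, while the guarantees of knockoff-based mapping concern only the typed markers. We prove that regions containing causal variants, typed or not, can be reported with finite-sample control of the false discovery rate. We assume a known hidden Markov model for the haplotypes and allow any genetic architecture. The main tool is a new property of these models: conditioning on a window of markers does not make its two sides independent, but conditioning on a suitable *randomized summary* of the window does so exactly. If the markers distinguish the ancestral motifs, logarithmically many of them suffice, and this order is optimal. The resulting knockoffs are valid with any importance statistic, and in wide regions the summarized data retain almost all the information of complete sequences. We also find the optimal sample size for testing a region, including its constant, and the resolution limit of an array. With $K$ motifs and generic parameters, weak effects can be localized to $2\lceil\log_2K\rceil+1$ markers, and no valid test localizes them to $2\lfloor\log_2K\rfloor$.

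## I. INTRODUCTION

A genome-wide association study aims to find short regions that contain variants affecting a trait. *KnockoffZoom*, by Sesia et al. [1], pursues this aim by testing whether a block of markers is independent of the trait given all other markers. It controls the false discovery rate (FDR) through knockoffs [2–4], using only a hidden Markov model (HMM) of linkage disequilibrium (LD) [5, 6].

These tests have a causal interpretation if the causal variants are typed. Usually they are not. The observations of an HMM are not Markov, so an untyped variant remains associated with distant markers after conditioning on those in between. We show that one such variant generically makes *every* conditional hypothesis on its chromosome false. The FDR guarantee then says nothing about location.

Later work has addressed population structure [7] and the adaptive choice of resolution [8], still for hypotheses about typed markers. The digital twin test [9] gives causal conclusions but needs the genotypes of parents. The multi-environment knockoff filter [10] was designed with missing variants in mind. Its causal guarantee requires a population in which the tested marker is conditionally independent of the untyped causal variants, which generically fails under an HMM. We know of no method that uses unrelated individuals and controls the FDR in finite samples for the hypothesis that *a region contains no causal variant*, whatever the architecture of the trait.

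Here we give such methods and establish their limits. Our central result is that a chromosome can be cut into exactly independent pieces, untyped variants included, by conditioning on quantities computed from the typed markers alone. We call these quantities *separators*.

Several ideas come from earlier work. Huang and Janson [11] build knockoffs by conditioning on cut sets that are directly observed. Approximate forgetting in HMMs is classical [12]. In the language of Maurer and Wolf [13], a separator shows that an *intrinsic information* vanishes. They prove such vanishing for sources seen through an erasure channel, and our necessary condition for separators is related to a criterion of Gohari et al. [14]. The contrasts in Section II E are an instance of functional differencing [15] and resemble proxy tests for a single latent confounder [16]. We combine them with standard e-value methods [17, 18]. Our genericity arguments follow those used for the identifiability of HMMs [19, 20].

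## II. RESULTS

### A. Causal hypotheses and untyped variants

We use the Li–Stephens model, with positions on the real line. At the points of a unit-rate Poisson process, called recombinations, a haplotype switches to a motif drawn afresh from a law $\pi$ on $\{1,\dots,K\}$. We assume $K\ge2$ and $\pi_*=\min_k\pi_k>0$. The motif $Z_t$ at position $t$ is a stationary reversible Markov process, whose transition matrix over a distance $d$ is
$$Q_d(k,l)=e^{-d}\,\mathbb 1[k=l]+(1-e^{-d})\,\pi_l .$$

A *variant* at $t$ is a finite-valued random variable whose law given $Z$ depends only on $Z_t$. Distinct variants are independent given $Z$. The typed variants, or *markers*, are $X_1,\dots,X_p\in\{0,1\}$, at positions $t_1<\dots<t_p$, with $\mathbb P[X_j=1\mid Z_{t_j}=k]=\theta_{jk}\in(0,1)$. We know $\pi$, the $t_j$ and the $\theta_{jk}$. We do not know the positions or laws of the untyped variants.

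The trait $Y$ is an arbitrary function of finitely many *causal* variants and of independent noise. An interval is *null* if it contains no causal variant. We observe $n$ independent copies of $(X,Y)$ and target an FDR level $q$.

**Proposition 1.** *Let $Y\in\{-1,1\}$ have conditional mean $\beta h(Z_c)$ given the genome, where $0<\beta<1$ and $h$ is a non-constant $\{0,1\}$-valued function. For almost every $\theta$:*

*(a) There is no non-empty set $G$ of markers such that $Y$ is independent of $X_G$ given $X_{-G}$.*

*(b) Take $L\ge1/q$ blocks and any group-knockoffs that differ from $X$ with positive probability in each block. Then there is a knockoff statistic with which the filter reports all $L$ blocks, with probability tending to one as $n\to\infty$.*

Thus, a better algorithm for ordinary knockoffs cannot give a causal guarantee.

### B. Separators

**Definition 1 (Separator).** A separator for a window $[a,b]$ is a finite-valued variable $W$, computed from the markers in the window and independent randomness, such that $Z_a$ and $Z_b$ are independent given $W$.

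By the Markov property, everything to the left of the window is then independent of everything to its right, given $W$.

Whether a separator exists depends on how well the markers distinguish the motifs. For an interval $I$, define the Bhattacharyya coefficient
$$\mathrm{BC}_I(k,l)=\prod_{j:\,t_j\in I}\Big(\sqrt{\theta_{jk}\theta_{jl}}+\sqrt{(1-\theta_{jk})(1-\theta_{jl})}\Big).$$
We call $I$ an *$\eta$-tile* if it has length $\eta$ and $\sum_{l\ne k}\mathrm{BC}_I(k,l)\le\eta$ for all $k$. The endpoints of tiles and windows always avoid the markers.

**Theorem 1.**

*(a) Let $\eta\le1/100$ and $r=16+\lceil24\log\pi_*/\log\eta\rceil$. Every window made of $r+20$ consecutive $\eta$-tiles has a separator.*

*(b) If a window $I$ of length $w$ has a separator, then $\mathrm{BC}_I(k,l)\le(e^w-1)\sqrt{\pi_k\pi_l}$ for all $k\neq l$.*

*(c) For almost every choice of positions, no deterministic function of the markers is a separator.*

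**Corollary 1.** *Fix $C,D,\theta_0>0$. Let $\pi$ be uniform, let the markers have spacing $\rho$, and assume $K\le\rho^{-C}$ and $\theta_{jk}\in[\theta_0,1-\theta_0]$. Suppose every run of $\ell=\lceil D^{-1}\log(K/\rho)\rceil$ markers has $\mathrm{BC}(k,l)\le e^{-D\ell}$ for all $k\ne l$. As $\rho\to0$, the least number of markers in a window with a separator is of order $\log(K/\rho)$.*

In this setting LD extends over about $1/\rho$ markers, so the window is exponentially shorter than the dependence that it removes. Its length does not depend on $n$ or on the trait.

Separators are not special to genetics.

**Theorem 2.** *Let $(Z_j,X_j)_{j\in\mathbb Z}$ be a stationary HMM with finite alphabets and an irreducible, aperiodic and invertible transition matrix. The following are equivalent.*

*(i) For some $\ell$, the laws of $(X_1,\dots,X_\ell)$ given the different values of $Z_0$ are linearly independent, and so are those of $(X_{-\ell},\dots,X_{-1})$.*

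*(ii) For all large $m$, there is a finite-valued randomized function of $(X_1,\dots,X_m)$ given which $Z_0$ and $Z_{m+1}$ are independent.*

### C. Knockoffs for causal hypotheses

Choose disjoint windows $[a_g,b_g]$, $g=0,\dots,L$, from left to right, each with a separator $W_g$. Let $X^g$ be the block of markers in $(b_{g-1},a_g)$. It represents the region $R_g=[a_{g-1},b_g]$.

For each subject, we replace the markers in each window by the separator. We then draw knockoffs $\tilde X^g$, independently across blocks, from the law of $X^g$ given $(W_{g-1},W_g)$. Finally, we compute any knockoff statistics and apply the usual filter (Online Methods A).

**Theorem 3.** *For every trait, every $n$ and every choice of knockoff statistics, the set $\hat S$ of reported regions satisfies*
$$\mathbb E\left[\frac{|\{g\in\hat S:\ R_g\text{ contains no causal variant}\}|}{\max(1,|\hat S|)}\right]\le q .$$

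The causal variants may be untyped, arbitrarily numerous and interacting. The spacing of the windows sets the resolution, and the analysis can be repeated at several resolutions as in [1]. Adjacent regions share a window. If disjoint findings are required, the filter can be applied to alternate regions.

### D. Power and comparison with sequencing

Consider an untyped variant $H=h(Z_c)\in\{0,1\}$ with $c\in(b_{g-1},a_g)$. Define
$$\xi=\mathbb E[H\mid X^g,W_{g-1},W_g]-\mathbb E[H\mid W_{g-1},W_g],\tag{1}$$
$$\mathcal I_{\rm sep}=\mathbb E[\xi^2],\qquad \mathcal J=\mathbb E\big[\operatorname{Var}(H\mid Z_{a_{g-1}},Z_{b_g})\big].$$
Here $\mathcal I_{\rm sep}$ measures the information left for testing $R_g$ after the windows are summarized. The corresponding information in complete sequence data is $\mathcal J$. Theorem 5(d) justifies both interpretations.

**Theorem 4.**

*(a) Suppose both windows have length at most $w_0$, and $c$ lies in an $\eta$-tile between them. With $w=\min(c-a_{g-1},\,b_g-c,\,1/2)$,*
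$$\mathcal J-2w_0-2\eta\le\mathcal I_{\rm sep}\le\mathcal J,\qquad \mathcal J\ge w\operatorname{Var}(H)/3 .$$

*(b) Let $|Y|\le1$ and $0<\delta<1$. Use the statistics of Online Methods B, with $N$ candidates $(c,h,\lambda)$ per block. Call $R_g$ detectable if, for one of its candidates and some $\beta$ with $1/8\le\lambda/\beta\le1/4$,*
$$\mathbb E[Y\mid\text{genome}]=\beta h(Z_c)+(\text{a function of variants outside }R_g)$$
*and $n\beta^2\mathcal I_{\rm sep}\ge11\log(NL^3/\delta^3)$. If at least $1/q$ regions are detectable, all detectable regions are reported with probability at least $1-2\delta$.*

By (a), the fraction of information lost relative to sequencing is at most $6(w_0+\eta)/(w\operatorname{Var}H)$. This is small for a common variant that lies many window lengths inside its region.

### E. Optimal tests and the resolution limit

We now ask what any method can achieve, without assumptions about tiles. Let $G$ be a block of $m$ consecutive markers, and let $I_G=[t,t']$ run from its first marker to its last. We call a function $\varphi(X)$ a *contrast* if
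$$\mathbb E[\varphi(X)\mid Z_t,Z_{t'},X_{-G}]=0 .$$
Contrasts form a linear space $\mathcal N_G$, determined by the HMM.

Let $f$ be a function of finitely many variants, with $|f|\le1$. Write $\varphi^*$ for the $L^2$ projection of $\mathbb E[f\mid X]$ onto $\mathcal N_G$, and set $\mathcal I_G(f)=\mathbb E[\varphi^*(X)^2]$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every trait for which $I_G$ is null.

**Theorem 5.** *(a) For any fixed list of blocks, the procedure of Online Methods C gives tests of level $\alpha$ and controls the FDR for the hypotheses that the $I_G$ are null, in finite samples.*

*For the remaining parts, fix the HMM and $f$, and let $Y\in\{-1,1\}$ have conditional mean $\beta f$ given the genome.*

*(b) If $\mathcal I_G(f)=0$, there is $\beta_0>0$ such that for $|\beta|\le\beta_0$ every level-$\alpha$ test has power at most $\alpha$, for every $n$.*

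*(c) If $\mathcal I_G(f)>0$, put*
$$n^*=\frac{2\log(1/\alpha)}{\beta^2\,\mathcal I_G(f)} .$$
*Fix $0<\epsilon<1$ and let $\alpha,\beta\to0$. If $n\le(1-\epsilon)n^*$, the power of every level-$\alpha$ test tends to zero. If $n\ge(1+\epsilon)n^*$, the power of the test in (a), which uses neither $f$ nor $\beta$, tends to one.*

*(d) For $f=H$ and the region $R_g$ of Section II D, the lower bound in (c) holds with $\mathcal J$ in place of $\mathcal I_G(f)$, even if the whole genome and $Z$ are observed. If $\mathcal I_{\rm sep}>0$, the upper bound holds with $\mathcal I_{\rm sep}$ for a test based on $Y$, $\xi$ and $\beta$.*

It remains to decide when the information is positive.

**Theorem 6.** *Fix $K$ and $\pi$. Each statement holds for almost every choice of $\theta$ and of the positions.*

*(a) If $m\le2\lfloor\log_2K\rfloor$, then $\mathcal I_G(f)=0$ for every $f$.*

*(b) If $m\ge2\lceil\log_2K\rceil+1$, then $\mathcal I_G(X_j)>0$ for all $j\in G$. Moreover, for any fixed non-constant $h$ with $|h|\le1$, $\mathcal I_G(h(Z_c))>0$ when $c\in I_G$.*

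The threshold is exact if $K$ is a power of two. Otherwise, two values of $m$ are left undecided. Part (a) applies even to a typed causal variant, because interacting variants outside the block can imitate it perfectly.

The analysis in [1] uses $K=50$, for which the thresholds are 10 and 13 markers. Five of its seven resolutions have at most 10 markers per block on average. That analysis lets $\pi$ vary along the genome, and our proof of (a) covers this larger family as well.

## III. DISCUSSION

Untyped variants need not weaken the meaning of a discovery. Under a model of the kind used for imputation, one can control the FDR for the statement that a region contains a causal variant. Separators do this while keeping the freedom of knockoffs to use any predictive algorithm. Contrasts do it down to the resolution limit, with optimal sample size for weak effects.

These results have limitations. We assume that the HMM is known and that it also describes the untyped variants, which asks more than [1] does. We do not treat confounding by unmodeled population structure. The impossibility result concerns weak effects and unrestricted architectures, and $\beta_0$ may be small. Strong effects or an assumption of additivity may permit finer localization.

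This work is theoretical, and we have not analyzed data. The constants in Theorem 1 are not optimized, and the construction involves a one-time sum over all haplotypes of a window. It would be useful to find faster constructions, and to learn whether the necessary condition in Theorem 1(b) gives the leading constant in the length of the shortest window.

## ONLINE METHODS

### A. The knockoff filter

Separators are drawn with independent randomness for each window and subject. Knockoff statistics $T_1,\dots,T_L$ are functions of the blocks, knockoffs, separators and traits of all subjects. They may not otherwise use the markers in the windows. Swapping $X^g$ with $\tilde X^g$ in all subjects must change the sign of $T_g$ and leave the other statistics unchanged.

The filter reports $\hat S=\{g:T_g\ge\tau\}$, where $\tau$ is the smallest non-zero $t\in\{|T_1|,\dots,|T_L|\}$ such that
$$\frac{1+|\{g:T_g\le-t\}|}{\max(1,|\{g:T_g\ge t\}|)}\le q .$$
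It reports nothing if there is no such $t$. We use the following result [2, 3]: if the law of $(T_1,\dots,T_L)$ is invariant under changing the signs of any set of null coordinates, the FDR is at most $q$.

We write everything for one haplotype per subject. With phased diploid data or several chromosomes, the constructions are applied to each haplotype separately. Since haplotypes are independent in the model, the proof of Theorem 3 is unchanged.

### B. Statistics with a power guarantee

For each block, fix $N$ candidates $(c,h,\lambda)$ with $|\lambda|\le1/2$. Each defines a variable $\xi$ through (1). Let $e_g$ be the average over candidates of
$$\prod_{i=1}^n\big(1+\lambda Y^{(i)}\xi^{(i)}\big),$$
and let $\tilde e_g$ be the same quantity with $\tilde X^g$ in place of $X^g$. Set $T_g=\log\max(1,e_g)-\log\max(1,\tilde e_g)$. The list of candidates affects only the power.

### C. Tests based on contrasts

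Assume $|Y|\le1$, transforming the trait if necessary. Let $(\chi_j)$ be an orthonormal basis of $\mathcal N_G$, and let $n_0=\min(n,\lceil n/\sqrt{\log(1/\alpha)}\rceil)$. Define
$$\hat\varphi=\sum_j\Big(\frac1{n_0}\sum_{i\le n_0}Y^{(i)}\chi_j(X^{(i)})\Big)\chi_j,\qquad e_G=\prod_{i>n_0}\big(1+Y^{(i)}\hat\varphi(X^{(i)})\big),$$
replacing $\hat\varphi$ by zero if $\|\hat\varphi\|_\infty>1$. The test rejects if $e_G\ge1/\alpha$.

For a list of $L$ blocks, find the largest $k$ such that $k$ of the $e_G$ are at least $L/(qk)$, and report those blocks. This controls the FDR at level $q$ under any dependence, provided the $e_G$ are non-negative and have mean at most one for null blocks [18].

# Supplementary Material

## S1. ALGORITHM FOR SEPARATOR GENERATION

### A. Removing a weak dependence

The first ingredient turns approximate independence into exact independence, using only a noisy measurement of the two variables.

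**Lemma 1.** *Let $A,B\in\{1,\dots,K\}$ satisfy*
$$\mathbb P[A=k,B=l]=\mu_k\nu_l(1+E_{kl}),\qquad\mu_k,\nu_l>0,\quad|E_{kl}|\le\varepsilon .$$
*Let $O$ be finite-valued. Suppose there is a linear map $\psi\mapsto\hat\psi$, from functions of $(A,B)$ to functions of $O$, such that $\mathbb E[\hat\psi(O)\mid A,B]=\psi(A,B)$ and $\|\hat\psi\|_\infty\le\kappa\|\psi\|_\infty$, with $\kappa\ge1$. If $9\kappa^2K\varepsilon\le1$, there is a randomized function $S$ of $O$, with $2K$ values, given which $A$ and $B$ are independent.*

### B. The Li–Stephens model

The *reading* of a tile is the motif that maximizes the likelihood of its markers in the absence of recombination, with a fixed rule for ties.

**Lemma 2.** *If an $\eta$-tile $[s,s+\eta]$ has no recombination, its reading differs from $Z_s$ with probability at most $\eta$, whatever the value of $Z_s$. Given the path and the markers up to $s$, the path equals the reading throughout the tile with probability at least $1-2\eta$.*

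Take a window $[a,b]$ as in Theorem 1(a), and put $a'=a+10\eta$ and $b'=b-10\eta$. The *core* $[a',b']$ consists of $r$ tiles, with left endpoints $s_1,\dots,s_r$. Let $U$ denote its markers.

Let $Z'$ be a conditionally independent copy of $Z$ given $U$. Let $\mathcal D$ be the event that $Z_{s_i}\ne Z'_{s_i}$ for all $i$, and set $\Delta(u)=\mathbb P[\mathcal D\mid U=u]$. We call $u$ *good* if $\Delta(u)\le\delta_0$, where $\delta_0=\eta^2\pi_*^3$.

**Algorithm 1** (Separator for one haplotype)

1. If $U$ is good, set $V=U$. Otherwise, draw $V$ afresh from the law of $U$ conditional on being good.
2. Let $O$ be the pair of readings of the first and last tiles of the window.
3. Draw $S$ from $O$ by applying Lemma 1 to the conditional law of $(Z_a,Z_b,O)$ given $V$.
4. Return $W=(V,S)$.

The core makes the two ends nearly independent for most haplotypes. The first step spreads the exceptional haplotypes thinly among the others, and the third cancels the remaining dependence.

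### C. Conditional independence of the blocks

**Lemma 3.** *In the setting of Section II C, let $\mathcal O_g$ collect the path outside the interior of $R_g$, the variants outside $R_g$, the separators other than $W_{g-1}$ and $W_g$, and the noise of the trait. Then $X^g$ is independent of $\mathcal O_g$ given $(W_{g-1},W_g)$.*

## S2. MATHEMATICAL PROOFS

*Proof of Proposition 1.* For $x\ne x'$, the difference $\mathbb E[h(Z_c)\mid X=x]-\mathbb E[h(Z_c)\mid X=x']$ is a rational function of $\theta$. To see that it is not identically zero, choose $j$ with $x_j\neq x'_j$. Set $\theta_{jk}=(1+h(k))/3$, and set all other emission probabilities to $1/2$. The conditional mean then depends only on $X_j$, and
$$\operatorname{Cov}(h(Z_c),X_j)=e^{-|c-t_j|}\operatorname{Var}(h(Z_c))/3>0 .$$
Hence $x\mapsto\mathbb E[Y\mid X=x]$ is injective for almost every $\theta$. Every $x$ has positive probability, so (a) follows.

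For a set $\mathcal S$ of blocks, let $X^{\mathcal S}$ be $X$ with those blocks replaced by their knockoffs. Write $p(y\mid x)$ for the law of $Y$ given $X$, and let $\hat{\mathcal S}$ maximize $\prod_ip(Y^{(i)}\mid X^{(i),\mathcal S})$. Set $T_g=-1$ for $g\in\hat{\mathcal S}$ and $T_g=1$ otherwise, with all $T_g=0$ in case of a tie. Swapping block $g$ changes only the sign of $T_g$.

If $\mathcal S\neq\emptyset$, then $X^{\mathcal S}\ne X$ with positive probability. Knockoffs are independent of $Y$ given $X$, so injectivity gives $\mathbb E\log[p(Y\mid X)/p(Y\mid X^{\mathcal S})]>0$. By the law of large numbers, $\emptyset$ is the unique maximizer with probability tending to one. All blocks are then reported. □

*Proof of Lemma 1.* Put $\gamma=1/(3\kappa)$, so that $\gamma\le1/3$ and $K\varepsilon\le\gamma^2$. For $s=(j,\sigma)\in\{1,\dots,K\}\times\{-1,1\}$, define
$$u_s(k)=\sigma\gamma\,\mathbb 1[k=j],\qquad v_s(l)=\sigma KE_{jl}/\gamma .$$
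Both are bounded by $\gamma$ in absolute value. Averaged uniformly over $s$, both vanish, while $u_s(k)v_s(l)$ averages to $E_{kl}$. Therefore the functions
$$\psi_s(k,l)=\frac{(1+u_s(k))(1+v_s(l))}{1+E_{kl}}-1$$
satisfy $\sum_s\psi_s=0$. Moreover,
$$|\psi_s|\le\frac{2\gamma+2\gamma^2}{1-\gamma^2}=\frac{2\gamma}{1-\gamma}\le3\gamma=\frac1\kappa .$$
It follows that $|\hat\psi_s|\le1$ and, by linearity, that $\sum_s\hat\psi_s=0$. We may thus draw $S=s$ with probability $(1+\hat\psi_s(O))/(2K)$. Then
$$\mathbb P[A=k,B=l,S=s]=\mu_k\nu_l(1+E_{kl})\frac{1+\psi_s(k,l)}{2K}=\frac{\mu_k(1+u_s(k))\cdot\nu_l(1+v_s(l))}{2K},$$
which factorizes for each $s$. □

*Proof of Lemma 2.* Let $P_k$ be the law of the markers of the tile when the motif is $k$ throughout. A wrong reading requires $P_l(x)\ge P_k(x)$ for some $l\neq k$. Under $P_k$, this has probability at most
$$\sum_{l\ne k}\sum_x\sqrt{P_k(x)P_l(x)}=\sum_{l\ne k}\mathrm{BC}(k,l)\le\eta .$$
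A recombination occurs in the tile with probability at most $\eta$, independently of the past. □

*Proof of Theorem 1(a).* We show that Lemma 1 applies in the third step of Algorithm 1.

*Step 1: the core nearly separates.* On $\mathcal D$, one of $Z,Z'$ disagrees with the corresponding readings at $r/2$ or more of the points $s_i$. Both $(Z,U)$ and $(Z',U)$ have the law of the model. Applying Lemma 2 from left to right, a path disagrees at any given $\lceil r/2\rceil$ points with probability at most $(2\eta)^{r/2}$. There are at most $2^r$ such sets of points. Since $8\eta\le0.8\sqrt\eta$ and $r\ge16$,
$$\mathbb E[\Delta(U)]\le2(8\eta)^{r/2}\le\eta^{r/4}\le\eta^4\pi_*^6=\delta_0^2 .\tag{S1}$$

Given $U=u$, the sequence $(Z_a,Z_{s_1},\dots,Z_{s_r},Z_b)$ is a Markov chain, because its law factorizes over consecutive pairs. Outside $\mathcal D$, exchanging the tails of the two copies after the first $s_i$ at which they meet preserves probabilities. Thus
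$$\mathbb P[Z_a=k,Z_b=l,\mathcal D^c\mid U=u]=\mathbb P[Z_a=k,Z'_b=l,\mathcal D^c\mid U=u].$$
With $\mu_k=\mathbb P[Z_a=k\mid U=u]$ and $\nu_l=\mathbb P[Z_b=l\mid U=u]$, this gives
$$\big|\mathbb P[Z_a=k,Z_b=l\mid U=u]-\mu_k\nu_l\big|\le\Delta(u).\tag{S2}$$
By the Markov property and reversibility, $\mu$ and $\nu$ are mixtures of rows of $Q_{10\eta}$. Hence $\mu_k,\nu_l\ge(1-e^{-10\eta})\pi_*\ge9\eta\pi_*$.

*Step 2: every value of $V$ nearly separates.* By (S1) and Markov's inequality, the probability $p_0$ that $U$ is not good is at most $\delta_0$. For good $u$, we have $\mathbb P[V=u]=\mathbb P[U=u]/(1-p_0)$. The law of $(Z_a,Z_b)$ given $V=u$ is therefore
$$(1-p_0)\,\mathbb P[\,\cdot\mid U=u]+p_0\,\mathbb P[\,\cdot\mid U\text{ is not good}].$$
By (S2), its entries are within $2\delta_0$ of $\mu_k\nu_l$. It has the form required by Lemma 1, with
$$\varepsilon=\frac{2\delta_0}{81\eta^2\pi_*^2}=\frac{2\pi_*}{81}\le\frac1{36K}.$$

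*Step 3: the ends can be measured.* If the first tile contains a recombination, then $Z_{a'}$ has law $\pi$ and is independent of $Z_a$. Given $Z_a=k$ and $Z_{a'}=l$, such a recombination thus has probability
$$\frac{(1-e^{-\eta})\pi_l}{Q_{10\eta}(k,l)}\le\frac{1-e^{-\eta}}{1-e^{-10\eta}}\le\frac19 .$$
Given $Z_a$ and no recombination in the tile, its markers are independent of $Z_{a'}$. By Lemma 2, the first reading differs from $Z_a$ with probability at most $1/9+\eta<1/8$, given any value of $(Z_a,Z_{a'})$. By reflection, the same holds for the last reading and $Z_b$, given $(Z_{b'},Z_b)$.

Given $(Z_a,Z_{a'},Z_{b'},Z_b)$, the readings have these same conditional laws and are independent of $V$. Averaging over $(Z_{a'},Z_{b'})$ shows that the $K^2\times K^2$ stochastic matrix
$$\Lambda_{(k,l),o}=\mathbb P[O=o\mid Z_a=k,Z_b=l,V=u]$$
has diagonal entries at least $3/4$. In the operator norm induced by $\|\cdot\|_\infty$, we get $\|I-\Lambda\|\le1/2$ and so $\|\Lambda^{-1}\|\le2$.

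Take $\hat\psi=\Lambda^{-1}\psi$ and $\kappa=2$. Then $9\kappa^2K\varepsilon\le1$, and Lemma 1 makes $Z_a$ and $Z_b$ independent given $(V,S)$. □

*Proof of Theorem 1(b, c).* Let $M_\omega(k,l)=\mathbb P[W=\omega,Z_b=l\mid Z_a=k]$. For a separator, this matrix has rank at most one, so $M_\omega(k,k)M_\omega(l,l)=M_\omega(k,l)M_\omega(l,k)$.

Let $P_k$ be the law of the window's markers under motif $k$. Paths without recombination give $M_\omega(k,k)\ge e^{-w}\sum_x\mathbb P[W=\omega\mid x]P_k(x)$. Two applications of the Cauchy–Schwarz inequality yield
$$e^{-w}\,\mathrm{BC}_I(k,l)\le\sum_\omega\sqrt{M_\omega(k,k)M_\omega(l,l)}=\sum_\omega\sqrt{M_\omega(k,l)M_\omega(l,k)}\le\sqrt{Q_w(k,l)Q_w(l,k)} .$$
The last term is $(1-e^{-w})\sqrt{\pi_k\pi_l}$, which proves (b).

If $W$ is deterministic, each of its values corresponds to one of finitely many non-empty sets of haplotypes. For each such set, $\det M_\omega$ is a polynomial in the variables $e^{-d}$, where $d$ ranges over the gaps in the window. When all gaps vanish, $M_\omega$ is diagonal with positive diagonal entries. Hence $M_\omega$ has rank $K\ge2$ for almost all positions. □

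*Proof of Corollary 1.* Take $\eta=\ell\rho$, which tends to zero. An interval of length $\eta$ has $\ell$ markers, so $\sum_{l\neq k}\mathrm{BC}(k,l)\le Ke^{-D\ell}\le\rho\le\eta$. Also $\log\pi_*/\log\eta\le C+o(1)$. Theorem 1(a) gives a separator with $O(\ell)$ markers.

Conversely, a window with $m$ markers has length at most $(m+1)\rho$. If it has a separator, Theorem 1(b) gives
$$\big(2\sqrt{\theta_0(1-\theta_0)}\big)^m\le(e^{(m+1)\rho}-1)/K .$$
If $m=o(\log(K/\rho))$ along a sequence, the left side is $(K/\rho)^{-o(1)}$ and the right side is $(K/\rho)^{-1+o(1)}$, a contradiction. □

*Proof of Theorem 2.* Let $K$ be the number of hidden states, $Q$ the transition matrix and $\pi$ its stationary law.

Assume (i), and let $O$ consist of the first and last $\ell$ symbols of $(X_1,\dots,X_m)$. As $m\to\infty$, the law of $(Z_0,Z_{m+1})$ tends to the positive law $\pi\otimes\pi$, so $\varepsilon\to0$ in Lemma 1. The matrix $\Lambda_m$ of conditional laws of $O$ given $(Z_0,Z_{m+1})$ tends to the tensor product of the two matrices in (i), which has full row rank. Hence $\hat\psi=\Lambda_m^\top(\Lambda_m\Lambda_m^\top)^{-1}\psi$ satisfies the hypothesis of Lemma 1 with bounded $\kappa$. This gives (ii).

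Assume (ii), and let $W$ be the randomized function. Then
$$Q^{m+1}(k,l)=\sum_\omega\mathbb P[W=\omega\mid Z_0=k]\ \mathbb P[Z_{m+1}=l\mid W=\omega].$$
Since $Q$ is invertible, the matrix $\mathbb P[W=\omega\mid Z_0=k]$ has rank $K$. It factors through the matrix of laws of $(X_1,\dots,X_m)$ given $Z_0$, which therefore also has rank $K$. Reversing time gives the other half of (i). □

*Proof of Lemma 3.* Write the rank-one matrices $M_\omega$ of the left window as $u_\omega v_\omega^\top$, and those of the right window as $u'_{\omega'}v'^\top_{\omega'}$. Let $F_x(k,l)=\mathbb P[X^g=x,Z_{a_g}=l\mid Z_{b_{g-1}}=k]$. By the Markov property,
$$\mathbb P[Z_{a_{g-1}}=k,\,W_{g-1}=\omega,\,X^g=x,\,W_g=\omega',\,Z_{b_g}=l]=\pi_k\,u_\omega(k)\,\big(v_\omega^\top F_xu'_{\omega'}\big)\,v'_{\omega'}(l).$$
Thus $X^g$ is independent of $(Z_{a_{g-1}},Z_{b_g})$ given the two separators. The Markov property also makes $(X^g,W_{g-1},W_g)$ independent of $\mathcal O_g$ given $(Z_{a_{g-1}},Z_{b_g})$. Together, these facts show that the law of $X^g$ given $(W_{g-1},W_g,\mathcal O_g)$ depends only on $(W_{g-1},W_g)$. □

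*Proof of Theorem 3.* Suppose $R_g$ is null. Then $Y$ and the other blocks are functions of $\mathcal O_g$. The other knockoffs are drawn from the separators with independent randomness. By Lemma 3, $X^g$ and $\tilde X^g$ are independent and identically distributed given the trait, all separators, and all other blocks and knockoffs.

Swapping them in all subjects therefore preserves the law of the data, and it changes only the sign of $T_g$. Composing such swaps gives the invariance required in Online Methods A. □

*Proof of Theorem 4.* (a) Write $\mathbf W=(W_{g-1},W_g)$. Then
$$\mathcal I_{\rm sep}=\mathbb E\operatorname{Var}(H\mid\mathbf W)-\mathbb E\operatorname{Var}(H\mid X^g,\mathbf W).$$
Predicting $H$ from the reading of its tile shows, by Lemma 2, that the last term is at most $2\eta$.

Let $\mathcal J'=\mathbb E\operatorname{Var}(H\mid Z_{b_{g-1}},Z_{a_g})$. Given these two states, $H$ is independent of $\mathbf W$, so the first term is at least $\mathcal J'$. Now evaluate the predictor that attains $\mathcal J'$ at $(Z_{a_{g-1}},Z_{b_g})$ instead. Its squared error is at most one, and it changes only if a window contains a recombination. Hence $\mathcal J\le\mathcal J'+2w_0$, which proves the lower bound on $\mathcal I_{\rm sep}$.

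By Lemma 3, $\mathbb E[\xi\mid\mathcal O_g]=0$. By (1), $\mathbb E[H\xi]=\mathcal I_{\rm sep}$. Therefore
$$\mathcal I_{\rm sep}=\mathbb E\big[\xi\,(H-\mathbb E[H\mid Z_{a_{g-1}},Z_{b_g}])\big]\le\sqrt{\mathcal I_{\rm sep}\,\mathcal J},$$
which proves the upper bound.

By the Markov property, $\mathcal J\ge\mathbb E\operatorname{Var}(H\mid Z_{c-w},Z_{c+w})$. For $k\ne l$, the event $(Z_{c-w},Z_{c+w})=(k,l)$ has probability $\pi_k\pi_l(1-e^{-2w})$. Given this event, $Z_c$ equals each of $k$ and $l$ with probability at least $1/(1+e^w)$. The conditional variance of $H$ is then at least $(h(k)-h(l))^2/(1+e^w)^2$. Summing over $k\neq l$,
$$\mathcal J\ge\frac{2(1-e^{-2w})}{(1+e^w)^2}\operatorname{Var}(H).$$
The coefficient divided by $w$ is decreasing in $w$, and exceeds $1/3$ at $w=1/2$.

(b) Given $\mathbf W$, the knockoff version of $\xi$ has mean zero and is independent of $Y$. Thus $\mathbb E[\tilde e_g]=1$. With probability at least $1-\delta$, every $\tilde e_g$ is below $L/\delta$.

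For a detectable region and its candidate, put $\zeta=\lambda Y\xi$. Then $|\zeta|\le1/2$ and $\mathbb E[\zeta^2]\le\lambda^2\mathcal I_{\rm sep}$. The identities $\mathbb E[\xi\mid\mathcal O_g]=0$ and $\mathbb E[H\xi]=\mathcal I_{\rm sep}$ give $\mathbb E[\zeta]=\lambda\beta\mathcal I_{\rm sep}$. Since $x-2x^2\ge1/11$ on $[1/8,1/4]$,
$$\mathbb E\frac1{1+\zeta}\le1-\mathbb E[\zeta]+2\mathbb E[\zeta^2]\le e^{-\beta^2\mathcal I_{\rm sep}/11}.$$
Markov's inequality, applied to the reciprocal of this candidate's product, gives
$$\mathbb P\big[e_g\le(L/\delta)^2\big]\le N(L/\delta)^2e^{-n\beta^2\mathcal I_{\rm sep}/11}\le\delta/L .$$
So, with probability at least $1-2\delta$, every $T_g$ exceeds $-\log(L/\delta)$ and every detectable region has $T_g>\log(L/\delta)$. The smallest statistic of a detectable region then meets the criterion of the filter. □

*Proof of Theorem 5.* Let $M(x)$ be the matrix with entries $\mathbb P[X_G=x,Z_{t'}=l\mid Z_t=k]$. By the Markov property, $\varphi$ is a contrast if and only if
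$$\sum_{x_G}\varphi(x_G,x_{-G})\,M(x_G)=0\quad\text{for every }x_{-G}.\tag{S3}$$
Choose $a<t$ and $b>t'$ so that $[a,b]$ contains no further markers. Conditioning on $(Z_a,Z_b)$ instead of $(Z_t,Z_{t'})$ replaces $M(x)$ by $Q_{t-a}M(x)Q_{b-t'}$. The outer factors are invertible. Hence $\mathcal N_G$ is also the kernel of the operator $\varphi\mapsto\mathbb E[\varphi(X)\mid Z_a,Z_b,X_{-G}]$.

(a) If $I_G$ is null, we can choose $[a,b]$ to be null as well, because there are finitely many causal variants. Then $X_G$ is independent of $Y$ given $(Z_a,Z_b,X_{-G})$, so $\mathbb E[Y\varphi(X)]=0$ for every contrast. Conditioning on the first $n_0$ subjects gives $\mathbb E[e_G]=1$. Markov's inequality and the result of [18] complete the proof.

(b) Write $\bar f=\mathbb E[f\mid X]$. The adjoint of the operator above is $u\mapsto\mathbb E[u\mid X]$, and its range is $\mathcal N_G^\perp$. Therefore
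$$\bar f=\varphi^*+\bar u,\qquad\bar u=\mathbb E[u(Z_a,Z_b,X_{-G})\mid X],$$
for some function $u$. Now $Z_a$, $Z_b$ and the markers $X_{-G}$ are variants outside $I_G$. If $|\beta|\,\|u\|_\infty\le1$, there is thus a binary trait with conditional mean $\beta u$ for which $I_G$ is null. If $\varphi^*=0$, this trait gives exactly the same law of $(X,Y)$ as the true one.

(c) Write $\mathcal I=\mathcal I_G(f)$. The log-likelihood ratio of one subject, for the true trait against this null trait, is
$$\log\frac{1+\beta Y\bar f}{1+\beta Y\bar u}=\beta Y\varphi^*-\frac{\beta^2}2(\bar f^2-\bar u^2)+O(|\beta|^3).$$
Since $\varphi^*$ is orthogonal to $\bar u$, under the true trait this has mean $\beta^2\mathcal I/2+O(|\beta|^3)$ and variance $O(\beta^2)$. Let $\mathcal L$ be its sum over subjects. Any level-$\alpha$ test has power at most
$$\mathbb P\big[\mathcal L>(1-\epsilon/2)\log(1/\alpha)\big]+\alpha^{\epsilon/2}.$$
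If $n\le(1-\epsilon)n^*$, then $\mathcal L$ has mean at most $(1-\epsilon+o(1))\log(1/\alpha)$ and variance $O(\log(1/\alpha))$. By Chebyshev's inequality, the bound tends to zero.

If $n\ge(1+\epsilon)n^*$, then $n_0/n\to0$ and $n_0\beta^2\to\infty$. Before truncation, $\hat\varphi$ has mean $\beta\varphi^*$, and each of its finitely many coefficients has variance at most $1/n_0$. Thus $\hat\varphi/\beta\to\varphi^*$ in probability, and truncation has vanishing probability.

Given $\hat\varphi$, the variable $\log(1+Y\hat\varphi(X))$ has mean $\beta^2(\mathcal I/2+o_P(1))$ and variance $O_P(\beta^2)$. Since $n\beta^2\to\infty$, we obtain $\log e_G=(1+o_P(1))\,n\beta^2\mathcal I/2$. This exceeds $\log(1/\alpha)$ with probability tending to one.

(d) For the lower bound, repeat the likelihood calculation with $H$ in place of $\bar f$ and $\mathbb E[H\mid Z_a,Z_b]$ in place of $\bar u$, where $a$ and $b$ lie just outside $R_g$. The information becomes $\mathbb E\operatorname{Var}(H\mid Z_a,Z_b)$, which can be made arbitrarily close to $\mathcal J$ by continuity.

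For the upper bound, reject if $\prod_i(1+\beta Y^{(i)}\xi^{(i)})\ge1/\alpha$. By Lemma 3, the product has mean one if $R_g$ is null. Under the true trait, the logarithm of each factor has mean $\beta^2\mathcal I_{\rm sep}/2+O(|\beta|^3)$ and variance $O(\beta^2)$. We conclude as in (c). □

*Proof of Theorem 6.* All quantities below are polynomials in the $\theta_{jk}$ and in the variables $e^{-d}$, where $d$ ranges over the gaps between consecutive points. The position $c$, when present, counts as a point, and we treat each of its finitely many placements among the markers separately. Linear independence means that some minor is non-zero. It therefore holds almost everywhere if it holds at one parameter value, which may have $\theta_{jk}\in\{0,1\}$ and $d\in\{0,\infty\}$.

(a) By (S3), it suffices to make the $2^m$ matrices $M(x)$ linearly independent. For $m=1$, take a marker that is the indicator of one motif.

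For $m\ge2$, split the markers into a left and a right group, each non-empty and of size at most $\lfloor\log_2K\rfloor$. Set the gaps within groups to zero and the gap between them to infinity. In each group, choose deterministic alleles so that every binary word is carried by some motif. Then
$$M(x_{\rm left},x_{\rm right})_{kl}=\mathbb 1[k\text{ carries }x_{\rm left}]\ \pi_l\ \mathbb 1[l\text{ carries }x_{\rm right}].\tag{S4}$$
These matrices are non-zero and have disjoint supports. The same parameter value serves for any larger polynomial family, such as one in which $\pi$ varies between markers.

(b) Let $y(x)=\mathbb E[f\,\mathbb 1[X_G=x]]$. It suffices to make $y$ and the $K^2$ functions $x\mapsto M(x)_{kl}$ linearly independent. Indeed, there is then a function $\varphi(x_G)$ satisfying (S3) with $\mathbb E[f\varphi(X_G)]\neq0$, so that $\varphi^*\ne0$. Put $k_0=\lceil\log_2K\rceil$.

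Consider $f=X_j$. Make this marker a fair coin under every motif. Split the block as in (a), with at least $k_0$ other markers in each group, and give the motifs distinct words on these markers. By the analogue of (S4), the functions $M(\cdot)_{kl}$ are non-zero and have disjoint supports. They are all invariant under flipping $x_j$, while $y$ is not.

Consider $f=h(Z_c)$. By reflection, we may assume that at least $k_0$ markers lie to the right of $c$. Form three consecutive groups: the first marker; markers $2,\dots,m-k_0$ together with $c$; and the last $k_0$ markers. The middle group has at least $k_0$ markers.

Set the gaps within groups to zero, and the gap before the last group to infinity. Give the gap after the first marker a finite positive length, so that its transition matrix $Q$ is positive and invertible. Let the first marker be the indicator of motif 1. Give the motifs distinct words in each of the other two groups.

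The possible values of $X_G$ can now be written as $(x_1,i,l')$, where $i$ and $l'$ are the motifs of the middle and last groups. With $\iota_k(x_1)=\mathbb 1[x_1=\mathbb 1[k=1]]$,
$$M(x_1,i,l')_{kl}=\iota_k(x_1)\,Q(k,i)\,\pi_l\,\mathbb 1[l=l'],\qquad y(x_1,i,l')=h(i)\,\pi_{l'}\sum_k\pi_k\,\iota_k(x_1)\,Q(k,i).$$
Suppose $\sum_{k,l}\Gamma_{kl}M(\cdot)_{kl}=\lambda y$. Taking $x_1=1$ gives $\Gamma_{1l'}=\lambda\pi_1h(i)$ for every $i$. Since $h$ is not constant, $\lambda=0$. Summing over $x_1$ then gives $\sum_k\Gamma_{kl'}Q(k,i)=0$ for all $i$ and $l'$. Since $Q$ is invertible, $\Gamma=0$. □
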